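# Does the Horizon Matter When States Must Be Decoded? Horizon Dependence in Block MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

When the total reward of an episode is normalized, long-horizon reinforcement learning (RL) can be as cheap as short-horizon RL: a tabular problem can be solved with a number of episodes that does not depend on the horizon $H$. For Block MDPs, where a small latent state must be decoded from rich observations, guarantees for general decoder classes still grow polynomially with $H$. It has been unclear whether this growth is necessary.

We answer this question for every finite decoder class $\Phi$. Let $\mathfrak s$ be the star number of its level sets. We show that (i) learning an $\varepsilon$-optimal policy takes $\min\{H,\mathfrak s\}/\varepsilon^2$ episodes, up to logarithms and polynomial factors in the size of the latent problem and $\log|\Phi|$; and (ii) all dependence on $H$, including logarithmic dependence, can be removed at a cost polynomial in $\mathfrak s$ and $\log|\Phi|$, both of which are necessary. In particular, a time-homogeneous problem with four latent states and $H$ candidate decoders can require $\Omega(H/\varepsilon^2)$ episodes.

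## 1 Introduction

Jiang and Agarwal (2018) asked whether the number of episodes needed for RL must grow polynomially with the horizon once returns are scaled to $[0,1]$. For time-homogeneous tabular problems the answer is no. The dependence was first made polylogarithmic (Wang et al., 2020; Zhang et al., 2021) and then removed (Li et al., 2021; Zhang et al., 2022; Zhou et al., 2026). Polylogarithmic bounds are also known for linear models with given features (Zhou and Gu, 2022; Zhang et al., 2024).

These results start from a known representation. The basic model in which the representation must be learned is the *Block MDP* (Krishnamurthy et al., 2016; Du et al., 2019; Misra et al., 2020). Here a long horizon has two opposing effects. Each episode supplies more data for learning the decoder, but the decoder is also used more often, and one error can end the episode. This leads to our question:

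> *For which decoder classes is horizon-free reinforcement learning possible, and what does the horizon cost for the others?*

### 1.1 Background: Block MDPs and Horizon-Free Learning

**Block MDPs.** There are $S$ latent states, $A\ge2$ actions, and a countable observation space $\mathcal X$. At step $h=1,\dots,H$, the learner sees $x_h\sim q(\cdot\mid s_h)$ and chooses $a_h$. Then $(r_h,s_{h+1})\sim P(\cdot\mid s_h,a_h)$. The learner also sees the rewards and $x_{H+1}$. The kernels $P$ and $q$ are unknown and do not depend on $h$. An unknown decoder $\phi^\star$ satisfies $\phi^\star(x_h)=s_h$, and the learner is given a finite class $\Phi\ni\phi^\star$. No model class for $q$ is given.

Two latent states are special. Episodes begin in `start`, and `end` is absorbing with zero reward. Each emits one known observation, which is its only preimage under every decoder. A random initial state costs one extra step.

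**Reward normalization.** We assume $r_h\ge0$ and $\sum_h r_h\le1$ almost surely under every policy. Policies may be randomized and history-dependent. Write $J(\pi)$ for the expected return and $J^\star=\max_\pi J(\pi)$.

**Episode complexity.** Let $K^\star(\Phi,H,\varepsilon)$ be the least number of episodes with which some algorithm returns an $\varepsilon$-optimal policy with probability at least $3/4$, in every such Block MDP.

**Existing guarantees.** The best general horizon dependence we know of is $H^2/\varepsilon^2$, from the coverability analysis of Xie et al. (2023), which also allows time-varying dynamics. One can remove $H$ by running a tabular algorithm once per decoder, but this costs a factor $|\Phi|$ in place of $\log|\Phi|$.

### 1.2 Contributions

| | Upper bound | Lower bound |
|---|---|---|
| Given $H$ | $\min\{H,\mathfrak s\}/\varepsilon^2$ | $\min\{H,\mathfrak s\}/\varepsilon^2$ |
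| Worst case over $H$ | $\mathrm{poly}(\mathfrak s,\log\lvert\Phi\rvert,1/\varepsilon)$ | $\mathfrak s/\varepsilon^2+\log\lvert\Phi\rvert/\log(2\mathfrak s)$ |

*Table 1: Episode complexity for every class with $\mathfrak s\ge2$, omitting polynomial factors in $S$ and $A$. The first upper bound also omits $\log|\Phi|$ and other logarithms.*

1. **A tight price for the horizon.** An optimistic log-loss algorithm has regret of order $\sqrt{\min\{H,\mathfrak s\}K}$ over $K$ episodes (Theorem 2.1). The resulting episode complexity is optimal for every class (Theorem 2.2).
2. **Polynomial horizon dependence is necessary.** The lower bound holds with a constant number of latent states and $\log|\Phi|=\log H$. Thus the question of Jiang and Agarwal has opposite answers for tabular and rich observations.
3. **A characterization of fully horizon-free learning.** For fixed $\varepsilon$, the worst case of $K^\star$ over all horizons is polynomially equivalent to $\mathfrak s+\log|\Phi|$ (Theorems 3.1 and 3.2).

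### 1.3 Paper Organization

Section 2 determines the horizon dependence up to logarithms. Section 3 removes the logarithms, and Section 4 discusses limitations. The appendix contains related work and complete proofs.

**Notation.** We write $D_{\mathsf H}^2(p,p')=\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2$, so that $D_{\mathsf{TV}}\le D_{\mathsf H}$. We abbreviate $[t]_1=\min\{1,t\}$, which is subadditive on $t\ge0$. The symbol $\lesssim$ hides absolute constants.

## 2 The Star Number Determines the Price of the Horizon

### 2.1 The Star Number

Let $\mathcal B_s=\{\phi^{-1}(s):\phi\in\Phi\}$ be the family of level sets for state $s$. We use a one-sided version of the star number of Hanneke and Yang (2015).

**Definition 2.1 (Star number).** The star number $\mathfrak s$ is the largest $n$ for which there are a state $s$, observations $x^1,\dots,x^n$, and decoders $\phi^1,\dots,\phi^n\in\Phi$ such that $\phi^i(x^j)=s$ if and only if $i=j$.

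We always have $1\le\mathfrak s\le|\Phi|$. With two ordinary latent states:

- Any class of thresholds on a line has $\mathfrak s=1$.
- The $2^d$ parities on $\{0,1\}^d$ have $\mathfrak s\le d+1$, by linear independence over $\mathbb F_2$.
- Linear classifiers on $n$ points in convex position in the plane have $\mathfrak s=n$.

### 2.2 Log-Loss Optimism and Its Regret

After each step, the learner draws a mark $b_h\sim\mathrm{Ber}(r_h)$. A decoder $\phi$ defines the prediction target $y_h^\phi=(b_h,\phi(x_{h+1}))$. A *table* $p$ maps each latent state-action pair to a distribution over targets. For $\phi,\psi\in\Phi$, define
$$
\mathcal L_k(\phi;\psi,p)=\sum_{\text{steps before episode }k}\log p\big(y^\phi\mid\psi(x),a\big).
$$
We retain $(\phi,p)$ if no decoder predicts $\phi$'s own targets much better:
$$
\mathcal C_k=\Big\{(\phi,p):\ \mathcal L_k(\phi;\phi,p)\ge\max_{\psi,p'}\mathcal L_k(\phi;\psi,p')-\beta\Big\}.
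$$
Each table defines a tabular MDP. Let $v(p)$ be its largest expected value of $F=\min\{\sum_h b_h,\,2+\log K\}$ over history-dependent policies. In episode $k$, choose $(\phi_k,p_k)\in\mathcal C_k$ maximizing $v(p_k)$. Run a deterministic policy attaining this value on the labels $\phi_k(x_h)$, and call the resulting policy $\pi_k$. If $\mathcal C_k$ is empty, use an arbitrary pair.

**Theorem 2.1 (Regret bound).** Let $T=HK$, $\mathcal N=(2ST^2)^{2S^2A}$ and $\beta=1+\log(3K|\Phi|\mathcal N)$. Then
$$
\mathbb E\sum_{k=1}^K\big(J^\star-J(\pi_k)\big)\lesssim S^2A\sqrt{\min\{H,\mathfrak s\}\,\beta K}\,\log^2(2T).
$$

Returning the uniform mixture of the $\pi_k$ and applying Markov's inequality gives
$$
K^\star(\Phi,H,\varepsilon)=\widetilde O\Big(S^4A^2(S^2A+\log|\Phi|)\cdot\frac{\min\{H,\mathfrak s\}}{\varepsilon^2}\Big).
$$
The algorithm does not need to know $\mathfrak s$.

### 2.3 Optimality and Consequences for Rich Observations

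**Theorem 2.2 (Lower bound).** For every $\Phi$ with $\mathfrak s\ge2$, every $H\ge3$ and every $\varepsilon\le1/32$,
$$
K^\star(\Phi,H,\varepsilon)\ge\frac{\min\{H-1,\mathfrak s\}}{2048\,\varepsilon^2}.
$$

For example, take $H$ decoders, each of which singles out one of $H$ observations. Then $S=4$ and $\log|\Phi|=\log H$, yet $\Omega(H/\varepsilon^2)$ episodes are necessary. This rules out any general bound of the form $\mathrm{poly}(S,A,\log|\Phi|,\log H,1/\varepsilon)$.

The hard instance is a stopping problem. A policy can inspect $H$ observations before taking an irreversible action, but a learner can test that action only once per episode.

### 2.4 Proving Theorem 2.1: Why Does the Star Number Replace the Horizon?

The true decoder is sufficient for predicting every decoder's targets. Hence any retained table has small cumulative Hellinger error on past data, although the emissions are never modeled. We convert this error into regret at the level of whole trajectories.

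It remains to count how often the learner spends time in a poorly sampled level set. The union of all level sets of probability about $\theta$ has probability $O(\mathfrak s\theta)$. At each scale there is therefore room for only about $\mathfrak s$ such regions.

## 3 Removing the Horizon Entirely

Theorem 2.1 contains $\log H$ for three reasons: the precision of the tables, the growth of visit counts, and the number of scales of level sets. Our second main result avoids all three.

**Theorem 3.1 (Fully horizon-free learning).** For $\varepsilon,\delta\in(0,1)$, there is an algorithm that returns an $\varepsilon$-optimal policy with probability at least $1-\delta$ using
$$
\mathrm{poly}\big(S,A,\mathfrak s,\log|\Phi|,1/\varepsilon,\log(1/\delta)\big)
$$
episodes. The polynomial does not depend on $H$.

### 3.1 Optimality

Theorem 2.2 shows that $\mathfrak s$ must appear. So must $\log|\Phi|$, for every class.

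**Theorem 3.2 (Lower bound over all horizons).** For every $\Phi$ and $\varepsilon\le1/32$,
$$
\sup_H K^\star(\Phi,H,\varepsilon)\ge\frac{\log|\Phi|}{4S\log(32S\mathfrak s)}-1.
$$

### 3.2 Proof Sketch for Theorem 3.1

The algorithm repeatedly samples a surviving decoder $\phi$ and runs a *trial*. A trial learns a policy as though $\phi$ were correct, and then probes the places where another decoder could disagree. There are three steps.

1. If $\phi$ is sufficient for the dynamics, the probe samples each level set nearly as well as any policy can (Lemma D.3).
2. In the true environment, either the trial returns a good policy, or it gathers evidence that $\phi$ merges two latent states with different dynamics (Lemma D.4).
3. The amount of evidence needed depends only on those two true states and the action. The star number then forces trials of sampled decoders to refute many unsampled ones.

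## 4 Discussion

The horizon is costly in a Block MDP precisely when the decoder class can isolate many individual observations. Even planar linear classifiers can do so. Horizon-free guarantees for expressive decoders therefore need further assumptions on the environment or stronger access to it.

Our results are statistical, and both algorithms search over $\Phi$. We have not optimized the powers of $S$ and $A$, and the polynomial in Theorem 3.1 has large degree. We leave open whether one algorithm can achieve the $\mathfrak s/\varepsilon^2$ rate with no logarithm of $H$.

## A Additional Related Work

**General function approximation.** Huang et al. (2024) and Wang et al. (2025) obtain polylogarithmic horizon dependence given a realizable class of transition models with bounded eluder-type dimension. For a Block MDP, such a class must also describe the emissions. Theorem 2.2 shows that their complexity parameters cannot be polynomially bounded in $S$, $A$, $\log|\Phi|$ and $\log H$.

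**Techniques in Section 2.** The confidence set combines optimistic maximum likelihood (Liu et al., 2023) with the comparison against the best regressor used by Jin et al. (2021). Amortila et al. (2024) analyze objectives in which a decoder predicts its own next label. Pairing the log loss with trajectory-level Hellinger distance to avoid horizon factors follows Foster et al. (2024a) and Wang et al. (2025). The per-observation potential is from Xie et al. (2023). Our union bound over level sets parallels the bound on the disagreement coefficient in Hanneke and Yang (2015). Foster et al. (2021) use related quantities for gap-dependent regret.

**Techniques in Section 3.** Quantiles of visit counts appear in Li et al. (2021). Reaching a state early and then revisiting it with a discounted policy is an idea of Zhang et al. (2022). Theorem 3.2 combines balanced splitting, as in Hegedűs (1995), with the mistake trees of Littlestone (1988).

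## B Technical Tools

We use two published results.

**Fact B.1 (Foster et al., 2024b, Lemma D.2).** Let $\mathbb P,\mathbb Q$ be laws of a finite sequence. Let $\xi_t$ be the squared Hellinger distance between their conditional laws for element $t$ given the prefix. Then $D_{\mathsf H}^2(\mathbb P,\mathbb Q)\le7\,\mathbb E_{\mathbb P}\sum_t\xi_t$.

**Fact B.2 (Zhang et al., 2022).** There is an algorithm $\mathsf{Tab}(\alpha)$ for time-homogeneous tabular MDPs with $Z$ states and a designated goal state. It uses $\mathrm{poly}(Z,A,1/\alpha)$ episodes, regardless of $H$. Its output policy's probability of entering the goal within $H$ steps is, in expectation, within $\alpha$ of optimal.

Fact B.2 is the online-to-batch form of their regret bound, with reward one paid once at the goal. On non-Markov inputs, we let $\mathsf{Tab}$ act arbitrarily wherever it is undefined.

**Lemma B.3 (Truncated sums).**

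(a) If $X_t\ge0$ is adapted, with conditional means $\bar X_t$, then $\mathbb E[\sum_t X_t]_1\le2\,\mathbb E[\sum_t\bar X_t]_1$.

(b) In the setting of Fact B.1,
$$
D_{\mathsf{TV}}(\mathbb P,\mathbb Q)\le\min\Big\{7\sqrt{\mathbb E_{\mathbb P}\big[\textstyle\sum_t\xi_t\big]_1},\ \ 2\,\mathbb E_{\mathbb P}\big[\textstyle\sum_t\sqrt{\xi_t}\big]_1\Big\}.
$$

**Proof.** For (a), take expectations in
$$
\Big[\sum_t X_t\Big]_1\le\mathbb 1\Big\{\sum_t\bar X_t>1\Big\}+\sum_tX_t\,\mathbb 1\Big\{\sum_{i\le t}\bar X_i\le1\Big\}.
$$
For the second bound in (b), couple the sequences maximally at each step and apply (a) to the indicators of first disagreement.

For the first bound, put $\Delta=\mathbb E_{\mathbb P}[\sum_t\xi_t]_1$. Let $\widetilde{\mathbb Q}$ use the conditional law of $\mathbb Q$ when $\sum_{i\le t}\xi_i\le1$, and that of $\mathbb P$ otherwise. Fact B.1 gives $D_{\mathsf{TV}}(\mathbb P,\widetilde{\mathbb Q})\le\sqrt{7\Delta}$. Also $D_{\mathsf{TV}}(\widetilde{\mathbb Q},\mathbb Q)\le\widetilde{\mathbb Q}(\sum_t\xi_t>1)\le\Delta+\sqrt{7\Delta}$. The sum is at most $7\sqrt\Delta$. ∎

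**Lemma B.4 (Binomial tails).** If $X\sim\mathrm{Bin}(n,p)$, then $\mathbb P(|\sqrt X-\sqrt{np}|>\sqrt L)\le2e^{-L}$.

**Proof.** Apply the Chernoff bound and $D_{\mathsf{KL}}\ge D_{\mathsf H}^2$. ∎

**Lemma B.5 (Consequences of the star number).** Fix a state $s$.

(a) The union of any subfamily of $\mathcal B_s$ is the union of at most $\mathfrak s$ of its members.

(b) Given finitely many sets $B_i\in\mathcal B_s$, finite measures $\nu_i$, and $t>0$, at most $2\mathfrak s$ indices satisfy both $\nu_i(B_i)\ge t$ and $\sum_{j\ne i}\nu_j(B_i)\le t/2$.

(c) Let $(B,\nu)$ and $(B',\nu')$ be i.i.d., where $B\in\mathcal B_s$ and $\nu$ is a probability measure on $B$. Then $\mathbb E\,\nu'(B)\ge1/(16\mathfrak s)$.

**Proof.** (a) Each set in a minimal subcover has a private point. These sets and points satisfy Definition 2.1.

(b) Let $I$ be the set of such indices. Draw $x^i\sim\nu_i(\cdot\mid B_i)$ independently for $i\in I$. The probability that $B_i$ contains some $x^j$ with $j\ne i$ is at most $\sum_{j\ne i}\nu_j(B_i)/t\le1/2$. In some outcome, at least $|I|/2$ sets contain only their own point. Thus $|I|/2\le\mathfrak s$.

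(c) Apply (b) to $4\mathfrak s$ independent copies with $t=1$. This gives $\sum_{i\ne j}\nu_j(B_i)\ge\mathfrak s$. Take expectations. ∎

## C Proofs from Section 2

### C.1 Proof of Theorem 2.1

Let $p^\star_\phi(\cdot\mid z,a)$ be the true law of $y_h^\phi$ given $(s_h,a_h)=(z,a)$. A *cell* $c=(s,z,a)$ of $\phi$ consists of the steps with $\phi(x)=s$, $\phi^\star(x)=z$ and action $a$. Set
$$
\xi_k(c)=D_{\mathsf H}^2\big(p_k(\cdot\mid s,a),\,p^\star_{\phi_k}(\cdot\mid z,a)\big).
$$

**Step 1: Confidence sets.** Round each entry of a table $p$ up to a positive multiple of $1/(2ST^2)$, obtaining $\bar p$. There are at most $\mathcal N$ rounded tables, and each row gains at most $T^{-2}$. We apply Ville's inequality and a union bound three times, each with failure probability $1/(3K)$.

First, for each $(\psi,\bar p)$, the running product of
$$
\frac{\bar p(y^{\phi^\star}\mid\psi(x),a)}{(1+T^{-2})\,p^\star_{\phi^\star}(y^{\phi^\star}\mid\phi^\star(x),a)}
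$$
is a supermartingale. Hence $(\phi^\star,p^\star_{\phi^\star})\in\mathcal C_k$ for all $k$.

Second, for each $(\phi,\bar p)$, consider the factors $\sqrt{\bar p(y^\phi\mid\phi(x),a)/p^\star_\phi(y^\phi\mid\phi^\star(x),a)}$. Dividing each by its conditional mean gives a product martingale. That mean is at most $1-\xi/2+1/T$, where $\xi$ is the squared Hellinger error of $p$ at that step. Thus
$$
\tfrac12\big(\mathcal L_k(\phi;\phi,p)-\mathcal L_k(\phi;\phi^\star,p^\star_\phi)\big)\le\beta-\tfrac12\sum_{\text{past steps}}\xi .
$$
For a pair in $\mathcal C_k$, the left side is at least $-\beta/2$. If $N_{<k}(c)$ counts past steps in cell $c$ of $\phi_k$, it follows that
$$
\xi_k(c)\,N_{<k}(c)\le3\beta. \tag{1}
$$

Third, fix $c=(s,z,a)$ and write $q=q(\cdot\mid z)$ and $B_k=\phi_k^{-1}(s)$. Use the filtration that reveals $s_h$ before $x_h$. Let $\lambda_k\le H$ count the steps of episode $k$ at which $s_h=z$ and $\pi_k$ would play $a$ if it saw label $s$. Define
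$$
n_k=\lambda_kq(B_k),\qquad w_k=1+\sum_{j<k}\lambda_j\,q(B_j\cap B_k).
$$
The count of cell $c$ of $\phi_k$ in episode $k$ has compensator $n_k$. For a fixed decoder with level set $B$, the past count has compensator at least $\sum_{j<k}\lambda_jq(B_j\cap B)$.

For any count $N$ with compensator $\bar N$, the process $\exp(\bar N/2-N)$ is a supermartingale. A union bound over decoders and cells gives $w_k-1\le2N_{<k}(c)+2\beta$. Combining this with (1) and $\xi_k\le2$, we obtain, with probability at least $1-1/K$, for all $k$ and $c$,
$$
\xi_k(c)\le12\beta/w_k. \tag{2}
$$

**Step 2: Regret decomposition.** Under any policy, $\exp(\sum b_h-(e-1)\sum r_h)$ is a supermartingale, so $\mathbb E\,e^{\sum b_h}\le e^2$. Truncating $\sum b_h$ to $F$ therefore loses at most $1/K$ in expectation. Whenever the true pair is in $\mathcal C_k$, we get $v(p_k)\ge J^\star-1/K$.

Compare two laws of $(y_1,x_2,y_2,\dots)$ in episode $k$. One is the true law. In the other, each $y_h$ is drawn from $p_k$ using the label in $y_{h-1}$ (initially `start`). The observation $x_{h+1}$ is then drawn from its true conditional law given $(x_h,a_h,y_h)$, or arbitrarily if that law is undefined. Under the second law, $F$ has mean $v(p_k)$.

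Let $\tau_k$ be the total variation distance between these laws. The expected regret is at most $2+(2+\log K)\sum_k\mathbb E\tau_k$. Writing $\mathbb E_k$ for expectation given the earlier episodes, Lemma B.3 yields
$$
\tau_k\le7\Big(2\sum_c\mathbb E_k[n_k\xi_k]_1\Big)^{1/2}
\quad\text{and}\quad
\tau_k\le4\sum_c\mathbb E_k\big[n_k\sqrt{\xi_k}\big]_1. \tag{3}
$$

**Step 3: Potential argument.** Fix a cell and ignore episodes with $n_k=0$. Let $W_k(x)=\sum_{j\le k}\lambda_j\mathbb 1\{x\in B_j\}$. Since $w_k+n_k\ge\int_{B_k}W_k\,dq$, Cauchy–Schwarz gives the first inequality below. The second holds for every $x$ because the $\lambda_k$ are integers.
$$
\frac{n_k}{w_k+n_k}\le\frac1{q(B_k)}\int_{B_k}\frac{\lambda_k}{W_k}\,dq,
\qquad
\sum_{k:\,x\in B_k}\frac{\lambda_k}{W_k(x)}\le1+\log T. \tag{4}
$$

*The bound in terms of $\mathfrak s$.* By (2), $[n_k\xi_k]_1\le24\beta\,n_k/(w_k+n_k)$. Episodes with $q(B_k)\le1/T$ have $\sum n_k\le1$. Group the others according to $q(B_k)\in(2^{-i-1},2^{-i}]$. By Lemma B.5(a), the sets in group $i$ have a union of probability at most $\mathfrak s2^{-i}$. By (4), the group contributes at most $2\mathfrak s(1+\log T)$ to $\sum_k n_k/(w_k+n_k)$. Hence
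$$
\sum_k[n_k\xi_k]_1\lesssim\beta\,\mathfrak s\log^2(2T).
$$

*The bound in terms of $H$.* Since $w_k\ge1$, we have $[n_k^2/w_k]_1\le2n_k^2/(w_k+n_k)$. Using (2), (4) and $n_k\le Hq(B_k)$,
$$
\sum_k\big[n_k\sqrt{\xi_k}\big]_1^2\le24\beta H(1+\log T).
$$

Failure of (2) adds at most one to the expectation of either sum. Substitute each bound into the corresponding part of (3) and apply Cauchy–Schwarz over $k$. ∎

### C.2 Proof of Theorem 2.2

Let $n=\min\{H-1,\mathfrak s\}$ and $\Delta=8\varepsilon\le1/4$. Take $s$, $x^1,\dots,x^n$ and $\phi^1,\dots,\phi^n$ from Definition 2.1.

Instance $i$ has decoder $\phi^i$. After `start`, and after the action *wait* at an ordinary state, the reward is zero and the next observation is uniform on $\{x^1,\dots,x^n\}$. Every other action stops and leads to `end`. Stopping pays $\mathrm{Ber}(1/2+\Delta)$ in state $s$ and $\mathrm{Ber}(1/2)$ elsewhere. This is a Block MDP: the next latent state is the image of a uniform observation under $\phi^i$, and emissions are uniform on the fibers.

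Let $\pi[i]$ be the probability that $\pi$ stops at $x^i$. It does not depend on the instance, and $J_i(\pi)\le1/2+\Delta\pi[i]$. Waiting for $x^i$, and otherwise stopping at the last step, earns at least $1/2+(1-1/e)\Delta$. So every $\varepsilon$-optimal policy has $\pi[i]>1/2$. These $n$ conditions are mutually exclusive.

Let $\mathbb P_i$ be the law of the algorithm's run on instance $i$. Let $\mathbb P_0$ be its law when all stopping rewards are $\mathrm{Ber}(1/2)$. If $N_i$ counts stops at $x^i$, then $\sum_iN_i\le K$ and $D_{\mathsf{KL}}(\mathbb P_0\|\mathbb P_i)\le4\Delta^2\,\mathbb E_0N_i$. By Pinsker's and Jensen's inequalities,
$$
\frac34\le\frac1n\sum_i\mathbb P_i\big(\widehat\pi[i]>1/2\big)\le\frac1n+\sqrt{\frac{2\Delta^2K}{n}}.
$$
Since $n\ge2$, we get $K\ge n/(32\Delta^2)$. ∎

## D Proofs from Section 3

Throughout, "polynomial" refers to the parameters in Theorem 3.1. No parameter chosen by the algorithm below depends on $H$.

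### D.1 Reduction to Reachability

After each step, with probability $\varepsilon r_h$, the learner pretends to enter a new absorbing state `win` with its own known observation. This defines a Block MDP with the same star number. From now on $S$ counts this state too.

A policy's winning probability is $\mathbb E[1-\prod_h(1-\varepsilon r_h)]$, which lies in $[\varepsilon J(\pi)-\varepsilon^2/2,\ \varepsilon J(\pi)]$. It therefore suffices to maximize the winning probability to accuracy $\varepsilon'=\varepsilon^2/2$. The learner otherwise ignores rewards.

### D.2 Exploration with a Sufficient Decoder

An *environment* is a kernel from observation-action pairs to observations. Call $\phi$ *sufficient* if the kernel depends on $x$ only through $\phi(x)$. In this subsection, fix an environment in which $\phi$ is sufficient.

Define the *context* $u_h=(\phi(x_{h-1}),a_{h-1},\phi(x_h))$, with a special value at $h=1$. There are at most $Z=S^2A+1$ contexts, and they form a tabular MDP. Given $u_h=u$, the observation is a fresh draw from a fixed law $q_u$ and has no further effect on the dynamics. Let $N(u,C,a)$ count the steps with context $u$, observation in $C$ and action $a$.

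**Procedure $\mathsf{Explore}(C,\alpha)$.** Run $\mathsf{Tab}(\alpha)$ on the states $(u_h,\mathbb 1\{x_h\in C\})$, with a fictitious goal that is never entered. Then run its output policy for one episode.

**Lemma D.1 (Exploration).** Suppose some policy visits $u$ within $H$ steps with probability at least $\eta_1$. Let $k=\lceil2Z/\eta_1\rceil$ and $c_1=\eta_1/(6k+6)$. There are numbers $m_a\ge1$, with $m=\max_am_a$, such that:

(a) In one episode, every policy visits $u$ at most $3m$ times and plays $(u,a)$ at most $3m_a$ times, in expectation.

(b) For all $C$, $a$ and $g\in[0,1]$, a run of $\mathsf{Explore}(C,\alpha)$ satisfies
$$
\mathbb E\big[1-(1-g)^{N(u,C,a)}\big]\ge c_1\min\{1,\ gm_a,\ gm\,q_u(C)\}-\alpha.
$$

**Proof.** Consider the infinite-horizon process that is killed with probability $1/H$ after each step. Let $1/m_a$ be the smallest achievable probability of never returning to $u$ after playing $a$ there. In this process, any policy has at most $m_a$ expected plays of $(u,a)$ and at most $m$ expected visits to $u$. Each of the first $H$ steps is reached alive with probability at least $1/3$. This proves (a).

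For (b), put $\theta=q_u(C)$ and assume $g\theta>0$. Modify the tabular MDP so that each step counted by $N(u,C,a)$ leads to the goal with probability $g$. We bound its optimal value from below.

Start the killed process at $u$. At each visit, play $a$ if $x\in C$, and otherwise play an action $b$ with $m_b=m$. Then follow the best return policy. The goal is reached with probability at least
$$
\frac{g\theta}{g\theta+\theta/m_a+1/m}\ge\frac\mu3,\qquad\text{where }\mu=\min\{1,gm_a,gm\theta\}.
$$
Let $D=\lfloor(H-1)/k\rfloor$, so $D+1\ge H/k$. Let $v$ be the best probability of reaching the goal within $D+1$ steps from $u$, without killing. Split time into windows of $D+1$ steps. By conditioning on the first visit to $u$ in a window, each window entered alive succeeds with probability at most $v$. Hence
$$
\mu/3\le v\sum_{j\ge0}(1-1/H)^{j(D+1)}\le v(k+1).
$$

Next we show that $u$ can be reached with $D+1$ steps to spare. Let $U_t$ be the vector of optimal probabilities of reaching $u$ within $t$ transitions. It is nondecreasing in $t$ and lies in $[0,1]^Z$. So some $j\le k$ has $\|U_{jD}-U_{(j-1)D}\|_\infty\le Z/k$. The Bellman operator is nonexpansive, which gives $\|U_{H-1}-U_{H-1-D}\|_\infty\le\eta_1/2$. Thus $u$ can be reached by step $H-D$ with probability at least $\eta_1/2$. The modified MDP has optimal value at least $\eta_1v/2\ge c_1\mu$.

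By Fact B.2, $\mathsf{Explore}$ enters the goal of the modified MDP with probability at least $c_1\mu-\alpha$. Until it first does so, its run is identical to the unmodified run. That probability therefore equals the left side of (b). ∎

The next lemma chooses which set $C$ to explore.

**Lemma D.2 (Selection).** Let $L_0=\log(4|\Phi|^2)$ and $\Gamma_0=384\mathfrak s^2L_0$. There is a randomized rule that, given a state $z$ and $\ell\ge1$ i.i.d. samples from an unknown law $q$, returns a set $C$ with the following property. For each $B\in\mathcal B_z$, with probability at least $1/(128\mathfrak s)$,
$$
\frac{q(B\cap C)}{q(C)+1/\ell}\ge\frac{[\ell q(B)]_1}{\Gamma_0}. \tag{5}
$$

**Proof.** Write $\#B$ for the number of samples in $B$. Call $B\in\mathcal B_z$ *heavy* if $\#B\ge t:=128\mathfrak sL_0$, and *light* otherwise. The rule uses each of the following options with probability $1/2$, returning $\mathcal X$ if the option is empty.

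- Choose uniformly among at most $\mathfrak s$ light sets that cover all light sets. These exist by Lemma B.5(a).
- Draw a heavy $C$ from a distribution with $\mathbb E_C[\#(B\cap C)/\#C]\ge1/(16\mathfrak s)$ for every heavy $B$. It exists by the minimax theorem and Lemma B.5(c), applied to the empirical conditional measures.

By Lemma B.4, with probability at least $1/2$, every intersection $E$ of two sets in $\mathcal B_z$ satisfies $|\sqrt{\#E}-\sqrt{\ell q(E)}|\le\sqrt{L_0}$. Fix such a sample, and assume $q(B)>0$.

If $B$ is light, then with probability at least $1/(2\mathfrak s)$ we choose a light $C$ with $q(B\cap C)\ge q(B)/\mathfrak s$. Light sets have $\ell q(C)+1\le3t$, so (5) holds.

If $B$ is heavy, then with probability at least $1/(64\mathfrak s)$ we choose a heavy $C$ with $\#(B\cap C)\ge\#C/(32\mathfrak s)\ge4L_0$. Then $\ell q(B\cap C)\ge\#C/(128\mathfrak s)$ and $\ell q(C)+1\le3\#C$, so (5) holds again. ∎

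**Procedure $\mathsf{Probe}(\phi,\eta)$.** Put $\eta_1=\eta/Z$ and take $c_1$ from Lemma D.1. Let $K_1$ be the number of episodes in $\mathsf{Explore}(\mathcal X,c_1/2)$. Set $\Gamma=192K_1/c_1^2$ and $\theta_0=\eta_1/(3\Gamma^2\Gamma_0)$.

1. Guess a context $u$, an action $a$ and a state $z$ uniformly.
2. Run $\mathsf{Explore}(\mathcal X,c_1/2)$ twice. Let $N_0$ count visits to $u$ in the first run, and let $N_1$ count plays of $(u,a)$ in the second. Stop if either is zero.
3. Put $\ell=\lceil N_0/N_1\rceil$. Apply Lemma D.2 to $z$ and the first $\ell$ observations seen at $u$ in the first run, obtaining $C$.
4. Run $\mathsf{Explore}(C,c_1\theta_0/2)$.

**Lemma D.3 (Probing).** There is $\rho=1/\mathrm{poly}(S,A,\mathfrak s,\log|\Phi|,1/\eta)$ with the following property. Fix $s$, $z$, $a$, $B\in\mathcal B_z$ and $g\in(0,1]$. Let $N$ count the steps with $\phi(x)=s$, $x\in B$ and action $a$. If some single-episode policy has $\mathbb E[gN]_1\ge\eta$, then $\mathsf{Probe}(\phi,\eta)$ has $\mathbb E[gN]_1\ge\rho$.

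**Proof.** By subadditivity, that policy has $\mathbb E[gN(u,B,a)]_1\ge\eta_1$ for some context $u$ with current label $s$. So Lemma D.1 applies to $u$. Writing $q=q_u$, part (a) gives
$$
g\min\{m_a,\ m\,q(B)\}\ge\eta_1/3. \tag{6}
$$
Condition on guessing $(u,a,z)$.

Lemma D.1(b), with $1/m_a$ in place of $g$, gives $\mathbb E[N_1/m_a]_1\ge c_1/2$. Hence $N_1/m_a\ge c_1/4$ with probability at least $c_1/4$. By part (a) and Markov's inequality, $N_1/m_a>24K_1/c_1$ with probability at most $c_1/8$. The same two bounds hold for $N_0/m$, independently. With probability at least $c_1^2/64$, therefore,
$$
\frac{m}{\Gamma m_a}\le\ell\le\frac{\Gamma m}{m_a}. \tag{7}
$$
The two runs use only contexts. Given their contexts and actions, the $\ell$ observations are thus i.i.d. from $q$, and (5) holds with conditional probability at least $1/(128\mathfrak s)$.

Put $g'=g\,q(B\mid C)$. Combining (5), (6) and (7),
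$$
g'\min\{m_a,\ m\,q(C)\}=\frac{g\,m_a\,q(B\cap C)}{\max\{q(C),\ m_a/m\}}\ge\frac{g\,m_a[\ell q(B)]_1}{\Gamma\Gamma_0}\ge\theta_0.
$$
Given the tabular transcript of the last run, each observation counted by $N(u,C,a)$ lies in $B$ independently with probability $q(B\mid C)$. Lemma D.1(b) now gives, conditionally on the events above,
$$
\mathbb E[gN]_1\ge\mathbb E\big[1-(1-g')^{N(u,C,a)}\big]\ge c_1\theta_0/2.
$$
We may take $\rho=\dfrac1{ZAS}\cdot\dfrac{c_1^2}{64}\cdot\dfrac1{128\mathfrak s}\cdot\dfrac{c_1\theta_0}2$. ∎

### D.3 A Trial Either Learns or Produces Evidence

We return to the true environment, where $\phi$ need not be sufficient. Choose $\eta$, then $\rho$ from Lemma D.3, and then $\kappa$, so that
$$
14\sqrt{2S^2A\eta}=\varepsilon'/12,\qquad 8\sqrt{2S^2A\kappa}=\min\{\rho/2,\ \varepsilon'/12\}.
$$
A *trial* of $\phi$ runs $\mathsf{Tab}(\varepsilon'/12)$ on the labels $\phi(x)$ with goal `win`, saves its output $\widehat\pi$, and runs $\mathsf{Probe}(\phi,\eta)$. It uses polynomially many episodes.

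Let $N(s,z,a)$ count the trial's steps with $\phi(x)=s$, $\phi^\star(x)=z$ and action $a$. Let $\xi(z,z',a)$ be the squared Hellinger distance between the next-state laws at $(z,a)$ and $(z',a)$. Emissions have disjoint supports, so this is also the distance between the next-observation laws.

A *witness* against $\phi$ is a tuple $(s,z,z',a)$ with $\xi=\xi(z,z',a)>0$ such that
$$
\mathbb P\big(N(s,z,a)\ge\kappa/\xi\big)\ge\kappa
\quad\text{and}\quad
\mathbb P\big(N(s,z',a)\ge\kappa/\xi\big)\ge\kappa.
$$

**Lemma D.4.** If $\phi$ has no witness, then $\widehat\pi$ has expected suboptimality at most $\varepsilon'/4$.

**Proof.** For each nonempty cell $c=(s,z,a)$, let $n(c)$ be the largest integer with $\mathbb P(N(c)\ge n(c))\ge\kappa$. Let $z^\circ(s,a)$ maximize $n(s,z,a)$ over $z$, and put $\xi(c)=\xi(z,z^\circ(s,a),a)$.

Since there is no witness, $n(c)\xi(c)<\kappa$ for every cell. Also $\mathbb P(N(c)>n(c))<\kappa$. Therefore
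$$
\Delta:=\mathbb E\Big[\sum_c\xi(c)N(c)\Big]_1\le2S^2A\kappa.
$$

Define a surrogate environment in which $(x,a)$ has the true next-observation law of $(z^\circ(\phi(x),a),a)$. The decoder $\phi$ is sufficient there. By Lemma B.3, the laws of the entire trial in the two environments are within $7\sqrt\Delta$ in total variation. In the surrogate, the trial therefore satisfies
$$
\mathbb E\Big[\sum_c\xi(c)N(c)\Big]_1\le8\sqrt\Delta<\rho.
$$
For each cell with $\xi(c)>0$, apply the contrapositive of Lemma D.3 with $B=(\phi^\star)^{-1}(z)$ and $g=\xi(c)/2$. It shows that *every* single-episode policy has $\mathbb E[\xi(c)N(c)]_1\le2\eta$ in the surrogate. By Lemma B.3, every policy's values in the two environments differ by at most $7\sqrt{2S^2A\eta}=\varepsilon'/24$.

In the surrogate, $\mathsf{Tab}$ has expected suboptimality at most $\varepsilon'/12$. Changing the law of $\widehat\pi$ adds at most $7\sqrt\Delta\le\varepsilon'/12$. Changing the values of $\widehat\pi$ and the comparator adds at most $\varepsilon'/12$. ∎

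### D.4 Proof of Theorem 3.1

**Algorithm.** Set
$$
R=\Big\lceil4\log\frac{4|\Phi|}\delta\Big\rceil,\quad
L=\log\frac{256R|\Phi|S^4A}\delta,\quad
G=\Big\lceil\frac{32SL}\kappa\Big\rceil,\quad
M=\Big\lceil\frac{32\mathfrak sGS^3A}\kappa\Big\rceil.
$$
Start with $V=\Phi$ and run $R$ phases, stopping if $V$ becomes empty. Each phase has two steps.

1. Collect 17 independent batches. A batch has $G$ groups of $M$ trials, and each trial uses an independent uniform decoder from $V$.
2. For every $\phi\in V$, $\psi\in\Phi$, $s$, $a$ and $z\ne z'$, consider the cells $\{\phi=s,\psi=z,a\}$ and $\{\phi=s,\psi=z',a\}$. Let $n$ be the smaller of their counts in the first batch. If the other batches together visit each cell at least $n$ times, form the two histograms of $\psi(x_{h+1})$ over the first $n$ such visits. Delete $\phi$ if the square roots of two corresponding entries differ by more than $2\sqrt L$.

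Finally, use fresh episodes to estimate the value of every saved policy to within $\varepsilon'/4$, with total failure probability $\delta/4$. Return the policy with the best estimate. The total number of episodes is polynomial.

**The tests are reliable.** Condition on the first batch, which fixes each $n$. If $\phi=\phi^\star$ or $\psi=\phi^\star$, the successors of consecutive visits to a cell are i.i.d. We extend them with fictitious draws if fewer than $n$ occur.

By Lemma B.4, except with probability $8|\Phi|S^4Ae^{-L}=\delta/(32R)$ per phase, every histogram entry in these tests has square root within $\sqrt L$ of the square root of its mean. On this event:

- The decoder $\phi^\star$ survives, since its two cells have the same successor law.
- A completed test with $\psi=\phi^\star$ deletes $\phi$ whenever $n\,\xi(z,z',a)>16SL$. Indeed, the square roots of the means then differ by more than $4\sqrt L$ in some coordinate.

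**Evidence transfers between decoders.** Fix $V$, a tuple $(s,z,z',a)$ with $\xi=\xi(z,z',a)>0$, and one group of the first batch. For the analysis, add an independent trial with index $0$ and uniform decoder $\phi_0\in V$.

For trial $i$, with decoder $\phi_i$, let $B_i=\phi_i^{-1}(s)$. Let $\nu_i$ be the counting measure of its observations at steps with true state $z$ and action $a$. The $M+1$ trials are exchangeable, so Lemma B.5(b) gives
$$
\mathbb P\Big(\nu_0(B_0)\ge\frac\kappa\xi,\ \ \sum_{i=1}^M\nu_i(B_0)\le\frac\kappa{2\xi}\Big)\le\frac{2\mathfrak s}M.
$$
Given $\phi_0$, the two events are independent. If the tuple is a witness against $\phi_0$, the first has probability at least $\kappa$. So the probability that the tuple is a witness and the second event occurs is at most $2\mathfrak s/(\kappa M)$.

Take a union bound over the $G$ groups and $S^3A$ tuples, noting that witnesses are symmetric in $z$ and $z'$. Except with probability $1/16$, every witness against $\phi_0$ has both first-batch counts above $G\kappa/(2\xi)\ge16SL/\xi$.

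Fix one witness for each decoder that has any. By symmetry, each of its two cells has a larger count in the first batch than in all other batches with probability at most $1/17$. Unless this happens, the corresponding test is completed.

Consequently, if at least half of $V$ has witnesses, the expected fraction deleted is at least
$$
\frac12-\frac1{16}-\frac2{17}-\frac1{32}>\frac14.
$$

**Conclusion.** The probability that all $R$ phases are of this kind and $V$ remains nonempty is at most $|\Phi|(3/4)^R\le\delta/4$. The true decoder survives except with probability $\delta/32$. Outside these events, some phase begins with at least half of $V$ having no witness.

In the first such phase, Lemma D.4 and Markov's inequality show that each trial independently saves an $\varepsilon'/2$-optimal policy with probability at least $1/4$. There are more than $4\log(4/\delta)$ trials, so all fail with probability at most $\delta/4$. If one succeeds and the final estimates are accurate, the returned policy is $\varepsilon'$-optimal. The failure probabilities sum to less than $\delta$, and Section D.1 completes the proof. ∎

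### D.5 Proof of Theorem 3.2

**A deep mistake tree.** Since $|\Phi|\le\prod_s|\mathcal B_s|$, some state $s$ has $|\mathcal B_s|\ge|\Phi|^{1/S}$. Let $V$ be any set of at least two decoders with distinct $s$-level sets. At each $x$, take a majority vote of $\mathbb 1\{\phi(x)=s\}$ over $V$, breaking ties arbitrarily. Let $\theta$ be the largest minority fraction.

All but at most one $\phi\in V$ is in the minority at some point $x_\phi$. A subset $V'$ of at least $|V|/(2S)$ such decoders shares a label $\phi(x_\phi)=s'$. Any decoder that assigns $s'$ to such a point is also in the minority there. For independent uniform $\phi,\phi'\in V'$, Lemma B.5(c) gives
$$
\frac1{16\mathfrak s}\le\mathbb P\big(\phi(x_{\phi'})=s'\big)\le2S\theta.
$$
So some observation splits $V$ into two parts, each of relative size at least $1/(32S\mathfrak s)$. Splitting recursively gives a complete binary tree of depth
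$$
d\ge\frac{\log|\Phi|}{S\log(32S\mathfrak s)}.
$$
Each path $\omega\in\{0,1\}^d$ has observations $x(\omega_{<i})$ and a decoder $\phi_\omega$ with $\mathbb 1\{\phi_\omega(x(\omega_{<i}))=s\}=\omega_i$. The theorem is trivial if $d\le4$, so assume $d\ge5$.

**The instance.** Draw $\omega$ uniformly and use decoder $\phi_\omega$. Each new ordinary observation is $x(\omega_{<I})$, where $I\in\{1,\dots,d\}$ is the next element of an i.i.d. stream with $\mathbb P(I=i)\propto\gamma^i$. In an ordinary state $z$, action $\mathbb 1\{z=s\}$ pays $1/(H-1)$ and continues. Every other action pays zero and leads to `end`. Thus $J^\star=1$.

Choose $\gamma$ so small that the indices first appear in increasing order with probability at least $0.99$. Then choose $H$ so large that the first $\lfloor(H-1)/2\rfloor$ draws contain every index with probability at least $0.99$.

Run a successful learner for $K$ episodes, and then run its output once. An $\varepsilon$-optimal policy earns at least $1/2$ with probability at least $15/16$. So all indices appear, in order, within these $K+1$ episodes with probability at least
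$$
\frac34\cdot\frac{15}{16}-0.02>0.68.
$$

Now condition on an index stream whose first appearances are in order. When $i$ first appears, the history depends on $\omega$ only through $\omega_{<i}$. The episode therefore ends there with conditional probability at least $1/2$. For index $d$ to appear within $K+1$ episodes, at most $K$ of the previous first appearances can end an episode. If $K\le(d-1)/4$, this has probability at most
$$
\mathbb P\big(\mathrm{Bin}(d-1,1/2)\le K\big)\le e^{-(d-1)/8}<0.61,
$$
a contradiction. Hence $K>(d-1)/4$. ∎
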